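\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\Ex}{\mathbb E}
\title{Agreeing on an Explanation:\\ Obstruction Rank and Communication in Horn Abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Several sites share a Horn abduction instance, and each privately holds a set of contexts. They must find one explanation valid in all these contexts or report that none exists. We show that the obstruction rank $r$, the largest size of a minimal set of contexts with no common explanation, governs how much they must communicate. Messages are broadcast and local computation is unrestricted. For every instance with $m$ hypotheses and rank $r\ge2$, the deterministic cost for two sites is at least $r$ and at most $O(rm^2)$ bits, however many source variables and contexts there are. With $k$ sites, it suffices for each to propose $O(rm\log^2k)$ explanations valid for its own contexts. Rank two permits $O(m)$ bits per site. From rank three on, the two-site bound is tight: a recent lower bound for clique versus independent set yields $\Omega(rm^2)$ for infinitely many $m$ and all $3\le r\le2^{m/5}$. The general upper bound rests on a theorem about arbitrary finite set systems: if the Helly number is $r$, only intersections of at most $r$ maximal intersecting subfamilies have nonzero M\"obius coefficient.
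\end{abstract}

\section{Introduction}

An abductive commitment may have to hold in contexts that no single reasoner knows. Two plants can run the same model, read their own telemetry, and be required to adopt the same hypotheses. Yang~\cite{yang} describes when a set of contexts has no common Horn explanation in terms of minimal \emph{obstructions}, and calls their largest size the \emph{obstruction rank}. Small rank means that failure is witnessed by a few contexts. Those contexts may be very long, however, and they may be held at different sites.

Suppose the explanations are the $n$ vertices of a graph and two fallbacks $\alpha,\beta$. A context at the first site permits $\alpha$ and a clique. A context at the second permits $\beta$ and an independent set. Two such contexts share at most one explanation, so the rank is at most three. Naming a context can take a number of bits linear in $n$, yet $O(\log^2n)$ bits suffice to find the common explanation~\cite{yannakakis}. If arbitrary vertex sets are permitted instead, both the rank and the cost are at least $n$.

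We ask whether small obstruction rank is, by itself, enough for cheap agreement. It is, and it is also necessary. Let $\cc_k$ be the number of bits that $k$ sites must broadcast, deterministically and in the worst case, when each may hold any set of contexts. Local computation is free. Every instance with $m$ hypotheses and rank $r\ge2$ satisfies
\begin{equation}
r\le\cc_2\le O(rm^2),\qquad \cc_k\le O(k\log^2k\cdot rm^2).
\label{eq:main}
\end{equation}
Neither bound involves the number of source variables, contexts, or rules. In the protocol, the sites take turns proposing explanations, and no context is ever sent.

The proof has two parts. We first expand the indicator of obstructions by M\"obius inversion. With $M\le2^m$ maximal compatible sets of contexts, inclusion--exclusion has $2^M$ terms. We prove that at most $(M+1)^r$ survive cancellation (Theorem~\ref{thm:sparse}). We then turn a short expansion into a protocol for any number of sites (Theorem~\ref{thm:protocol}). Neither part uses Horn syntax, so both apply to all finite set systems of bounded Helly number.

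Pairwise and higher-order obstructions behave differently. At rank two, $O(m)$ bits per site suffice. For infinitely many $m$ and all $3\le r\le2^{m/5}$, some acyclic instance of rank at most $r$ requires $\Omega(rm^2)$ bits from two sites (Theorem~\ref{thm:lower}). This lower bound builds on a theorem of Pabbaraju~\cite{pabbaraju}. Finally, after an overhead polynomial in $r$ and $m$, each site costs at most $m+1$ bits (Theorem~\ref{thm:many}).

\section{Background and Related Work}

Instances, obstructions, and rank are taken from Yang~\cite{yang}, who studies what one reasoner must observe. Systems for distributed abduction, such as DARE~\cite{dare}, supply cooperative proof procedures. Our concern is the communication that any procedure needs, in the standard model~\cite{kn}. Combinatorially, the rank is the Helly number of the explanation families, and agreement is set intersection restricted to those families.

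The closest work is that of Lov\'asz and Saks~\cite{ls} on disjointness in finite lattices and convexity spaces. Using a factorization of Lindstr\"om and Wilf, they identify the rank of the communication matrix with the number of nonzero M\"obius values. They also bound two-party cost by the logarithm of the matrix rank times the nondeterministic cost. We adopt their framework. Once Theorem~\ref{thm:sparse} is available, their protocol also gives our two-site upper bound. In convex geometries, which satisfy an anti-exchange axiom, the M\"obius function is supported on free sets, whose size is at most the Helly number~\cite{ej}. We know of no earlier bound like Theorem~\ref{thm:sparse} for general set systems.

Yannakakis~\cite{yannakakis} treats two parties whose sets share at most one point. Karchmer et al.~\cite{knsw} and Grolmusz and Tardos~\cite{gt} allow at most $p$ shared points. Adding two fallbacks turns any such problem into one of rank at most $p+2$, whereas bounded rank places no limit on intersection sizes. Kane et al.~\cite{klmy} call the Helly number of a hypothesis class its coVC dimension. They decide joint consistency of two samples by exchanging a number of examples polynomial in the VC and coVC dimensions and logarithmic in the sample size. Their examples correspond to our contexts and have unit cost. Likewise, using an obstruction as a certificate in the theorem of Aho, Ullman, and Yannakakis~\cite{auy} decides compatibility with $O(rm|X|)$ bits, where $X$ is the set of source variables. Our bound removes the dependence on $X$.

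The halving step of Lov\'asz and Saks is a rank inequality for matrices, so it concerns two parties. For general functions, gaps between multiparty cost and the induced two-party costs are connected with a generalized log-rank conjecture~\cite{dkw}. Our multiparty protocol uses a potential instead. It resembles Strassen's support functionals~\cite{strassen}, and its analysis borrows the chain rule in random order from entropy proofs such as~\cite{radhakrishnan}.

\section{Distributed Horn Abduction}

\subsection{Contexts and obstructions}

We recall the model of~\cite{yang}. An instance $\mathcal P=(X,H,T,g,C)$ has finite sets $X$ of source variables and $H$ of hypotheses, a Horn theory $T$, a manifestation $g$, and contexts $C\subseteq\{0,1\}^X$. Context $c$ contributes the facts $F_c=\{x^{c(x)}:x\in X\}$. Its explanation family $\mathcal E_c$ consists of the sets $S\subseteq H$ such that $T\cup F_c\cup S$ derives $g$ and does not derive $\bot$. We write $m=|H|$, and $\log$ is to base two.

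Let $K(S)=\{c\in C:S\in\mathcal E_c\}$. We say that $S$ \emph{covers} $B\subseteq C$ if $B\subseteq K(S)$. The set $B$ is \emph{compatible} if some $S$ covers it, and is an \emph{obstruction} otherwise. The \emph{rank} $r$ is the largest size of an inclusion-minimal obstruction. Thus every obstruction contains one of size at most $r$.

Choose one covering explanation for each maximal compatible set. Let $Z$ be the set of these representatives and $M=|Z|\le2^m$. The maximal compatible sets are then the sets $K(z)$ with $z\in Z$. Unless some minimal obstruction has two or more contexts, $M=1$ and one bit per site solves the problem below. We therefore assume $r\ge2$ throughout. Then $M\ge2$ and $C$ is an obstruction.

Our examples list a set of permitted \emph{labels} for each context. As in~\cite{yang}, any such table with labels in $\{0,1\}^\ell$ is realized by an acyclic theory with $m=2\ell$. Give the contexts distinct codes, and take hypotheses $y_j^0,y_j^1$ and constraints $\bot\leftarrow y_j^0,y_j^1$ for $j\le\ell$. Whenever $c$ permits $a$, add the rule $g\leftarrow F_c,y_1^{a_1},\dots,y_\ell^{a_\ell}$. The explanations at $c$ are exactly the encodings of its permitted labels.

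\subsection{Agreement protocols}

\begin{definition}[Agreement]
There are $k\ge2$ sites, all of which know $\mathcal P$. Site $i$ privately holds an arbitrary set $B_i\subseteq C$. The sites broadcast bits according to a deterministic protocol. The transcript must determine an explanation covering $B_1\cup\dots\cup B_k$ if one exists, and must report failure otherwise. The least worst-case transcript length is $\cc_k$.
\end{definition}

For example, $B_i$ may be the set of contexts consistent with the report at site $i$. We use two standard facts~\cite{kn}. A protocol of cost $b$ has at most $2^b$ transcripts. The input tuples producing a given transcript form a product set, called a rectangle.

\section{A Sparse Expansion of Obstructions}

\subsection{M\"obius coefficients and traces}

Let $f(B)=1$ if $B$ is an obstruction and $f(B)=0$ otherwise. This function is monotone. For disjoint $A,V\subseteq C$, and for $G\subseteq Y\subseteq C$, put
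\[
\Delta(A,V)=\sum_{D\subseteq V}(-1)^{|D|}f(A\cup D),\qquad
\mu_Y(G)=\Delta(G,Y\setminus G).
\]
By M\"obius inversion, $\mu_Y$ is the unique function satisfying
\begin{equation}
f(B)=\sum_{G:\,B\subseteq G\subseteq Y}\mu_Y(G)\qquad\text{for all }B\subseteq Y.
\label{eq:mobius}
\end{equation}

\begin{definition}[Support]
The support on $Y$ is $\Lambda(Y)=\{G\subseteq Y:\mu_Y(G)\ne0\}$. We write $s=|\Lambda(C)|$. The trace of a set $G$ on a set $A$ is $G\cap A$.
\end{definition}

\begin{lemma}[Traces]\label{lem:trace}
Let $Y'\subseteq Y\subseteq C$.
\begin{enumerate}
\item[(a)] Every member of $\Lambda(Y')$ is the trace on $Y'$ of a member of $\Lambda(Y)$.
\item[(b)] $\Lambda(Y)$ is empty exactly when $Y$ is compatible.
\item[(c)] For each $z\in Z$, every member of $\Lambda(Y)$ shares its trace on $K(z)$ with another member.
\end{enumerate}
\end{lemma}

\begin{proof}
Uniqueness in~\eqref{eq:mobius} gives $\mu_{Y'}(G')=\sum_{G:\,G\cap Y'=G'}\mu_Y(G)$, which proves (a). It also shows that $\mu_Y$ vanishes exactly when $f$ vanishes on all subsets of $Y$, which proves (b). For (c), take the compatible set $Y'=Y\cap K(z)$. Each of these sums is then zero, so none has exactly one nonzero term.
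\end{proof}

\subsection{Rank controls the support}

\begin{theorem}[Sparse expansion]\label{thm:sparse}
In an instance of rank $r\ge2$, every $G\in\Lambda(C)$ is an intersection of at most $r$ maximal compatible sets, where the empty intersection is $C$. Moreover,
\begin{equation}
\max\{2^r,M\}\le s\le\sum_{j=0}^r\binom Mj\le(M+1)^r.
\label{eq:sparse}
\end{equation}
\end{theorem}

The idea is that every obstruction has a member outside any given compatible set. Fixing which outside contexts are present therefore lowers the rank of what remains.

\begin{proof}
Let $G\in\Lambda(C)$. We construct maximal compatible sets $K_1,K_2,\dots$, all containing $G$, and disjoint sets $A_j,V_j$ with the following properties.
\begin{enumerate}
\item[(i)] $G\subseteq A_j$ and $V_j=(K_1\cap\dots\cap K_j)\setminus G$.
\item[(ii)] $\Delta(A_j,V_j)\ne0$.
\item[(iii)] If $D\subseteq V_j$ and $A_j\cup D$ is an obstruction, then so is $A_j\cup D'$ for some $D'\subseteq D$ with $|D'|\le r-j$.
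\end{enumerate}
These hold for $A_0=G$ and $V_0=C\setminus G$. We stop when $V_j=\varnothing$, since then $G=K_1\cap\dots\cap K_j$.

Suppose $V_j\ne\varnothing$. The alternating sum of a constant over the subsets of $V_j$ is zero. By (ii) and monotonicity, $A_j$ is therefore compatible and $A_j\cup V_j$ is an obstruction. Property (iii) now forces $j<r$. Choose a maximal compatible set $K_{j+1}\supseteq A_j$ and let $V_{j+1}=V_j\cap K_{j+1}$. We have
\[
\Delta(A_j,V_j)=\sum_{W\subseteq V_j\setminus V_{j+1}}(-1)^{|W|}\,\Delta(A_j\cup W,V_{j+1}).
\]
Pick $W$ with a nonzero term and put $A_{j+1}=A_j\cup W$. This gives (i) and (ii).

For (iii), let $D\subseteq V_{j+1}$ be such that $A_j\cup W\cup D$ is an obstruction. By (iii) at stage $j$, some $D''\subseteq W\cup D$ of size at most $r-j$ makes $A_j\cup D''$ an obstruction. Since $A_j\cup D\subseteq K_{j+1}$ is compatible, $D''$ meets $W$. Hence $D'=D''\cap D$ has size at most $r-j-1$, and $A_{j+1}\cup D'\supseteq A_j\cup D''$ is an obstruction.

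The construction stops by stage $r$. This proves the first claim and the upper bounds. For the lower bounds, a maximal compatible set $K$ has $f(K)=0$ and $f=1$ on all proper supersets. As $K\ne C$, this gives $\mu_C(K)=-1$, so $s\ge M$. A minimal obstruction $D$ of size $r$ has $\mu_D(G)=(-1)^{|D\setminus G|}$ for all $G\subseteq D$. Lemma~\ref{lem:trace}(a) then gives $s\ge2^r$.
\end{proof}

\begin{example}[The exponent $r$ is optimal]\normalfont
Take $r$ disjoint groups of $q$ labels. Call a label set \emph{thin} if it has at most one label from each group. For each nonempty thin set, include a context permitting exactly that set. Then $M=rq$.

Given a minimal obstruction of size $t\ge3$, choose for each member a label permitted by all the others. These labels are distinct, and any two are permitted together by a third member. They lie in different groups, so $t\le r$. The $(r-1)$-subsets of a thin $r$-set show that the rank equals $r$.

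By inclusion--exclusion, $\mu_C(G)$ is the sum of $(-1)^{|W|}$ over the $W\subseteq Z$ with $\bigcap_{z\in W}K(z)=G$. This intersection is empty if $W$ is not thin. Otherwise it is nonempty and determines $W$. Thus $s\ge(q+1)^r=(1+M/r)^r$.
\end{example}

\section{Agreement by Proposals}

A \emph{proposal} of site $i$ is a representative $z\in Z$ that covers $B_i$. Let $C_i$ be the intersection of the sets $K(z)$ over the proposals made so far by site $i$; initially $C_i=C$. Everyone knows that $B_i\subseteq C_i$. Once $C_1\cup\dots\cup C_k$ is compatible, any explanation covering it is a correct answer. The task is to choose proposals that reach this point quickly.

\begin{theorem}[Proposal protocol]\label{thm:protocol}
Let $k\ge2$ and $h=1+\frac12+\dots+\frac1k$. Every instance of rank $r\ge2$ has an agreement protocol in which each site sends one bit and at most $1+24h^2\ln s$ proposals. Consequently,
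\begin{equation}
\cc_k\le O(k\log^2k\cdot\log s\cdot\log M)\le O(k\log^2k\cdot r\log^2M).
\label{eq:protocol}
\end{equation}
\end{theorem}

\subsection{A potential over coalitions}

A \emph{state} is a tuple $\mathbf C=(C_1,\dots,C_k)$ of subsets of $C$. For $J\subseteq[k]$ let $C_J=\bigcup_{i\in J}C_i$, and write $Y=C_{[k]}$. Sums and products over $J$ range over the nonempty subsets of $[k]$. Give $J$ the weight
\[
\lambda_J=\frac1{h\,|J|\binom k{|J|}}.
\]
The sets of size $j$ have total weight $1/(hj)$, and a fraction $j/k$ of them contain a given $i$. Hence
\begin{equation}
\sum_J\lambda_J=1,\qquad\sum_{J\ni i}\lambda_J=\frac1h\quad\text{for every }i.
\label{eq:weights}
\end{equation}

\begin{definition}[Potential]
The potential of a state is
\[
\Phi(\mathbf C)=\inf_{(q_J)}\ \sum_{G\in\Lambda(Y)}\ \prod_Jq_J(G\cap C_J)^{-\lambda_J},
\]
where each $q_J$ is a probability distribution on the subsets of $C_J$. A zero probability makes its term infinite.
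\end{definition}

Each term is at least $1$. By Lemma~\ref{lem:trace}(b), $\Phi(\mathbf C)<1$ therefore implies that $Y$ is compatible. The initial potential is at most $s^2$, as one sees by taking every $q_J$ uniform on $\Lambda(C)$.

Given a distribution $P$ on $\Lambda(Y)$ and a set $A\subseteq Y$, let
\[
p_A(G)=P\{G':G'\cap A=G\cap A\}
\]
be the probability of the trace of $G$ on $A$. Shrinking $A$ can only increase $p_A$. We regard $p_A$ as a random variable, and $\Ex$ denotes expectation over $G\sim P$.

\begin{lemma}[Balanced distribution]\label{lem:balance}
If $Y$ is an obstruction, there is a distribution $P$, positive on all of $\Lambda(Y)$, such that
\begin{equation}
\Phi(\mathbf C)\,P(G)=\prod_Jp_{C_J}(G)^{-\lambda_J}\qquad\text{for all }G\in\Lambda(Y).
\label{eq:balance}
\end{equation}
For every state $\mathbf D$ with $D_i\subseteq C_i$ for all $i$,
\begin{equation}
\Phi(\mathbf D)\le\Phi(\mathbf C)\,\Ex[u_{\mathbf D}],\qquad\text{where}\quad
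u_{\mathbf D}=\prod_J\Bigl(\frac{p_{C_J}}{p_{D_J}}\Bigr)^{\lambda_J}.
\label{eq:shrink}
\end{equation}
\end{lemma}

\begin{proof}
We may restrict $q_J$ to the traces of $\Lambda(Y)$ on $C_J$, since moving other mass onto them only lowers the sum. The sum is then continuous on a product of open simplices and tends to infinity at the boundary. It therefore has a minimizer $(q_J)$. Let $w(G)$ be the term of $G$ there, and set $P=w/\Phi(\mathbf C)$. The partial derivative in $q_J(v)$ is
\[
-\frac{\lambda_J}{q_J(v)}\sum_{G:\,G\cap C_J=v}w(G).
\]
At the minimizer it does not depend on $v$. Hence $q_J$ is the law of $G\cap C_J$ under $P$, which is~\eqref{eq:balance}.

To bound $\Phi(\mathbf D)$, use the law of $G\cap D_J$ for each $J$. By Lemma~\ref{lem:trace}(a), every member of $\Lambda(D_{[k]})$ is the trace of some $G\in\Lambda(Y)$, and different members come from different $G$. Its term is $\prod_Jp_{D_J}(G)^{-\lambda_J}=\Phi(\mathbf C)P(G)u_{\mathbf D}(G)$. Summing gives~\eqref{eq:shrink}.
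\end{proof}

\subsection{One pass of proposals}

A \emph{pass} starts in a state $\mathbf C$ whose union $Y$ is an obstruction. The sites fix $P$ as in Lemma~\ref{lem:balance}, which needs no communication, and keep it for the whole pass. They then speak in the order $1,\dots,k$. Put $\mathbf D^0=\mathbf C$. A proposal $z_i$ by site $i$ turns $\mathbf D^{i-1}$ into $\mathbf D^i$ by replacing the $i$th entry $C_i$ with $C_i\cap K(z_i)$. Site $i$ makes a proposal that minimizes $\Ex[u_{\mathbf D^i}]$.

\begin{lemma}[Progress]\label{lem:progress}
If $B_1\cup\dots\cup B_k$ is compatible, then $\Phi(\mathbf D^k)\le\bigl(1-\frac1{12h^2}\bigr)\Phi(\mathbf C)$.
\end{lemma}

\begin{proof}
Write $u_i=u_{\mathbf D^i}$, so that $1=u_0\ge u_1\ge\dots\ge u_k>0$ pointwise. Let $\varepsilon=1-\Ex[u_k]$. By~\eqref{eq:shrink}, it suffices to prove $\varepsilon\ge1/(12h^2)$. Fix $z\in Z$ covering every $B_i$, and let $K=K(z)$.

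\medskip\noindent\emph{Step 1: each site could have proposed $z$.}
For $i\in J$, let $A_{J,i}=D^{i-1}_{J\setminus\{i\}}$, which is a subset of $C_{J\setminus\{i\}}$. Define
\[
\rho_{J,i}=\frac{p_{A_{J,i}\cup C_i}}{p_{A_{J,i}\cup(C_i\cap K)}},\qquad
y_i=\prod_{J\ni i}\rho_{J,i}^{\lambda_J}.
\]
Both take values in $(0,1]$. Proposing $z$ would have produced $u_{i-1}y_i$ in place of $u_i$. Hence $\Ex[u_i]\le\Ex[u_{i-1}y_i]$, and
\begin{equation}
\sum_i\Ex[u_k(1-y_i)]\le\sum_i\Ex[u_{i-1}(1-y_i)]\le\sum_i\Ex[u_{i-1}-u_i]=\varepsilon.
\label{eq:greedy}
\end{equation}

\medskip\noindent\emph{Step 2: restricting all sites to $K$ merges many traces.}
Let
\[
x=\prod_J\Bigl(\frac{p_{C_J\cap K}}{p_{C_J}}\Bigr)^{\lambda_J}\ge1.
\]
We claim that
\begin{equation}
P\{x\ge2^{1/h}\}\ge\tfrac12.
\label{eq:merge}
\end{equation}
Group $\Lambda(Y)$ by traces on $K$. By Lemma~\ref{lem:trace}(c), every group has at least two members. Mark one member of least probability in each group. The unmarked members have total probability at least $1/2$.

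Let $G$ be unmarked and let $G_0$ be the marked member of its group. They differ on some $C_i$. For $J\ni i$, they differ on $C_J$ and agree on $C_J\cap K$, so
\[
p_{C_J\cap K}(G)\ge p_{C_J}(G)+p_{C_J}(G_0)\ge2\sqrt{p_{C_J}(G)\,p_{C_J}(G_0)}.
\]
For every other $J$, the left side is at least each of the two probabilities, and so at least their geometric mean. Equations~\eqref{eq:weights} and~\eqref{eq:balance} give
\[
x(G)\ge2^{1/h}\prod_J\Bigl(\frac{p_{C_J}(G_0)}{p_{C_J}(G)}\Bigr)^{\lambda_J/2}
=2^{1/h}\sqrt{\frac{P(G)}{P(G_0)}}\ge2^{1/h}.
\]
This proves~\eqref{eq:merge}.

\medskip\noindent\emph{Step 3: the individual gains account for the joint gain.}
We claim that
\begin{equation}
\Ex\Bigl[x\prod_iy_i^h\Bigr]\le1.
\label{eq:chain}
\end{equation}
The value $\rho_{J,i}$ depends only on the trace on $C_J$. It is the conditional probability of the trace on $C_i$, given the trace on a subset of $C_{J\setminus\{i\}}\cup(C_i\cap K)$. This has the following consequence.
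\begin{itemize}
\item[$(*)$] Fix the traces on $C_{J\setminus\{i\}}$ and on $C_i\cap K$. The sum of $\rho_{J,i}$ over the distinct traces of $\Lambda(Y)$ on $C_J$ that extend them is at most $1$.
\end{itemize}
Take an ordering $i_1,\dots,i_k$ of the sites, unrelated to the speaking order. Let $J_l=\{i_1,\dots,i_l\}$ and $R_l=\prod_{t\le l}\rho_{J_t,i_t}$. Then $R_l$ depends only on the trace on $C_{J_l}$, and $R_k\le R_l$.

Fix $j\in[k]$ and put $J=J_j$. Let $v$ be a trace of $\Lambda(Y)$ on $C_J\cap K$, and consider the members of $\Lambda(Y)$ with this trace. For $l\le j$, let $\sigma_l(v)$ be the sum of $R_l$ over their distinct traces on $C_{J_l}$. We have $\sigma_0(v)=1$. Since $v$ fixes the trace on $C_{i_l}\cap K$, property $(*)$ gives $\sigma_l(v)\le\sigma_{l-1}(v)$. Grouping by the trace on $C_J$ now yields
\begin{equation}
\Ex\Bigl[R_k\frac{p_{C_J\cap K}}{p_{C_J}}\Bigr]
\le\Ex\Bigl[R_j\frac{p_{C_J\cap K}}{p_{C_J}}\Bigr]
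=\sum_vP\{G\cap C_J\cap K=v\}\,\sigma_j(v)\le1.
\label{eq:order}
\end{equation}

Choose the ordering uniformly, and independently choose $j$ with probability $1/(hj)$. Then $J_j$ has law $\lambda$. A given pair $(J',i)$ with $i\in J'$ occurs among the pairs $(J_l,i_l)$, $l\le k$, with probability
\[
\frac{(|J'|-1)!\,(k-|J'|)!}{k!}=h\lambda_{J'}.
\]
For fixed $G$, the geometric mean of $R_k\,p_{C_J\cap K}/p_{C_J}$ over these random choices is therefore $x\prod_iy_i^h$. It is at most the arithmetic mean, so averaging~\eqref{eq:order} proves~\eqref{eq:chain}.

\medskip\noindent\emph{Step 4: combining the estimates.}
Let $\tilde x=\min\{x,2^{1/h}\}$, which lies in $[1,2]$. By~\eqref{eq:merge}, $\Ex[\tilde x]\ge1+\frac{\ln2}{2h}$. Since $h\ge1$, we have $\prod_iy_i^h\ge1-h\sum_i(1-y_i)$. Using~\eqref{eq:chain} and then~\eqref{eq:greedy},
\[
1\ge\Ex\Bigl[\tilde x\,u_k\prod_iy_i^h\Bigr]
\ge\Ex[\tilde x\,u_k]-2h\sum_i\Ex[u_k(1-y_i)]
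\ge1+\frac{\ln2}{2h}-2\varepsilon-2h\varepsilon.
\]
Thus $\varepsilon\ge\frac{\ln2}{4h(h+1)}\ge\frac{\ln2}{8h^2}>\frac1{12h^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Each site first announces whether its own input is compatible. If some input is not, the protocol reports failure. Otherwise every site has a proposal available, and the sites run up to $t=1+\lfloor24h^2\ln s\rfloor$ passes. If $Y$ is compatible after a pass, they stop and output a representative covering $Y$. This is correct because $Y$ contains every $B_i$. If $Y$ is still an obstruction after $t$ passes, they report failure. This is also correct: on compatible inputs, Lemma~\ref{lem:progress} would give $\Phi\le s^2e^{-t/(12h^2)}<1$, so $Y$ would be compatible. A proposal costs $\lceil\log M\rceil$ bits, and~\eqref{eq:sparse} completes~\eqref{eq:protocol}.
\end{proof}

\section{Communication Bounds and Scope}

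\subsection{Bounds for every instance}

\begin{corollary}[Rank and cost]\label{cor:rank}
Every instance of rank $r\ge2$ satisfies
\[
\max\{r,\log M\}\le\log s\le\cc_2\le O(r\log^2M),\qquad
\cc_k\le O\bigl(k\log^2k\cdot(\cc_2)^2\bigr).
\]
In particular, \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
We repeat the rank argument of~\cite{ls}. Index matrices by the subsets of $C$, and let $\zeta(B,G)$ indicate that $B\subseteq G$. By~\eqref{eq:mobius}, the matrix with entries $f(B_1\cup B_2)$ equals $\zeta\operatorname{diag}(\mu_C)\zeta^{\mathsf T}$. As $\zeta$ is invertible, it has matrix rank $s$. The failure transcripts of a protocol write it as a sum of at most $2^{\cc_2}$ matrices of rank one. Hence $\log s\le\cc_2$. The rest follows from~\eqref{eq:sparse} and~\eqref{eq:protocol}.
\end{proof}

Thus the two-site cost is always polynomially related to $r+\log M$. The rank also limits randomized protocols. For a minimal obstruction $D$ of size $r$ and sets $W_1,W_2\subseteq D$, the inputs $D\setminus W_1$ and $D\setminus W_2$ lead to failure exactly when $W_1\cap W_2=\varnothing$. Deciding this with error at most $1/3$ takes $\Omega(r)$ bits~\cite{ks}. For two sites, randomization therefore saves at most a factor $O(m^2)$.

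\subsection{Pairwise and higher-order obstructions}

\begin{proposition}[Rank two]\label{prop:two}
If $r=2$, then $\cc_k\le k(\lceil\log M\rceil+2)$. For every even $m\ge2$, some acyclic instance of rank two has $\cc_2\ge m/2$.
\end{proposition}

\begin{proof}
For compatible $B$ and $z\in Z$, let $N(B,z)$ be the set of $c\in K(z)$ such that $B\cup\{c\}$ is compatible. A subset of $B\cup N(B,z)$ of size at most two lies in $B$, in $K(z)$, or in one of these sets $B\cup\{c\}$. Since $r=2$, the set $B\cup N(B,z)$ is compatible.

Each site first announces whether its input is compatible. If all are, site $1$ makes any proposal $z_1$, and each later site $i$ proposes some $z_i$ covering $B_i\cup N(B_i,z_{i-1})$. If a common explanation exists, induction shows that $z_i$ covers $B_1\cup\dots\cup B_i$. Each site finally announces whether $z_k$ covers its input. The protocol outputs $z_k$ if all say yes and reports failure otherwise.

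For the lower bound, take $2^{m/2}$ contexts, each permitting only its own label, and apply Corollary~\ref{cor:rank}.
\end{proof}

For higher rank we use the following result of Pabbaraju~\cite[Corollary~1.1]{pabbaraju}, which sharpens a theorem of Balodis et al.~\cite{bbgjk}.
\begin{quote}
There is $\gamma>0$ such that, for infinitely many $n$, some $n$-vertex graph has the following property. The set $Q$ of pairs consisting of a clique and an independent set disjoint from it is not a union of fewer than $2^{\gamma\log^2n}$ rectangles.
\end{quote}
We combine it with the standard direct-sum argument for rectangle covers~\cite{fknn}.

\begin{theorem}[Tightness from rank three]\label{thm:lower}
There is $\gamma'>0$ such that, for infinitely many $m$ and every integer $r$ with $3\le r\le2^{m/5}$, some acyclic instance with $m$ hypotheses and rank at most $r$ has $\cc_2\ge\gamma'rm^2$. The bound holds even if each site holds a single context.
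\end{theorem}

\begin{proof}
Take one of these graphs with $n$ large, and let $m=2\lceil\log(n^2+2)\rceil$. Then $r\le2^{m/5}\le n$. Put $p=r-2$. The labels are $\alpha$, $\beta$, and the vertices of $p$ disjoint copies of the graph, so there are at most $2^{m/2}$ of them. For each choice of one clique per copy, include a context permitting these cliques and $\alpha$. For each choice of one independent set per copy, include a context permitting these sets and $\beta$.

Every obstruction contains a context of each kind. Those two contexts share at most $p$ labels, and each shared label is excluded by some further member. The rank is thus at most $p+2=r$.

Let $\tau$ be the least number of rectangles with union $Q$, and let $\delta=2n/(\tau-1)<1$. There is a nonempty $Q'\subseteq Q$ such that every rectangle inside $Q$ contains at most $\delta|Q'|$ pairs of $Q'$. Otherwise, $\tau-1$ greedily chosen rectangles would leave at most $4^n(1-\delta)^{\tau-1}\le4^ne^{-2n}<1$ pairs uncovered.

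Give the first site a clique context and the second an independent-set context. Inputs are then $p$-tuples of pairs, and the correct answer is failure exactly on $Q^p$. The rectangle of a failure transcript projects, in each copy, to a rectangle inside $Q$. It therefore contains at most a fraction $\delta^p$ of $(Q')^p$. At least $\delta^{-p}$ transcripts are needed. The cost is at least $p\log(1/\delta)=\Omega(r\log^2n)=\Omega(rm^2)$.
\end{proof}

A proposal has at most $m$ bits. In this range, the $O(rm)$ proposals of Theorem~\ref{thm:protocol} are therefore also optimal for two sites, up to a constant factor.

\subsection{Many sites}

An obstruction can be witnessed by $r$ sites. For large $k$, this separates the cost of the rank from the cost of the sites. The proof combines candidate elimination in the style of~\cite{auy} with the classical derivation of centerpoints from Helly's theorem. Braverman et al.~\cite{bkms} use containers for a similar purpose with Euclidean halfspaces.

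\begin{theorem}[Additive cost of sites]\label{thm:many}
Every instance of rank $r\ge2$ satisfies, for all $k\ge2$,
\[
k\le\cc_k\le k(1+\log M)+O(r^3\log^2r\cdot\log^3M).
\]
\end{theorem}

\begin{proof}
On empty inputs, a protocol outputs an explanation, which fails to cover some context $c$. If a site stayed silent in that run, giving it $\{c\}$ would produce the same, now incorrect, output. Hence $\cc_k\ge k$.

For the upper bound, let $Z(B)$ be the set of representatives covering $B$. Fix an optimal protocol for $r$ sites. For a failure transcript $\pi$ and $i\le r$, define the \emph{container} $V(\pi,i)$ as the union of $Z(B_i)$ over all runs with transcript $\pi$. The rectangle property gives $\bigcap_iV(\pi,i)=\varnothing$. There are at most $r2^{\cc_r}$ containers. If $\{c_1,\dots,c_r\}$ is an obstruction, with repetitions allowed, the run on these singleton inputs supplies containers $V_i\supseteq Z(\{c_i\})$ with empty intersection.

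The $k$ sites maintain a public set $A\supseteq Z(B_1\cup\dots\cup B_k)$, initially $Z$. They work in phases. Let $a$ be the size of $A$ when a phase begins. The sites speak in order. As long as some container $V\supseteq Z(B_i)$ has $|A\setminus V|\ge a/(2r)$, site $i$ names one, and $A$ becomes $A\cap V$. The site then sends a stop bit. If $A$ becomes empty, the protocol correctly reports failure.

Suppose a phase ends with $|A|>a/2$. Let $Y$ be the set of contexts $c$ such that every container $V\supseteq Z(\{c\})$ satisfies $|A\setminus V|<|A|/r$. This set is public. It contains each $B_i$: for $c\in B_i$, such a container includes $Z(B_i)$, so $|A\setminus V|<a/(2r)$ held when site $i$ stopped and holds still. The set $Y$ is also compatible. Otherwise it would contain an obstruction of size at most $r$, whose $r$ containers would share a point of $A$. The sites stop and output an explanation covering $Y$.

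Every other phase at least halves $A$, so there are at most $1+\log M$ phases. Each has $k$ stop bits and at most $2r$ announcements of $O(\cc_r+\log r)$ bits. Theorem~\ref{thm:protocol} gives $\cc_r=O(r^2\log^2r\cdot\log^2M)$, and the bound follows.
\end{proof}

Table~\ref{tab:cost} collects the worst-case bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Rank & Two sites & Upper bound for $k$ sites\\
\midrule
$2$ & $\Theta(m)$ & $k(m+2)$\\
At most $r$, for $r\ge3$ & $\Theta(rm^2)$ & $O\bigl(\min\{k\log^2k\cdot rm^2,\ km+r^3m^3\log^2r\}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Worst-case bits for agreement with $m$ hypotheses. The lower bound in the second row is proved for infinitely many $m$ and $r\le2^{m/5}$.}
\label{tab:cost}
\end{table}

\subsection{Interpretation and limits}

The results count communication only. Computing the support and choosing proposals may be very expensive for a succinct instance, and the theories in Theorem~\ref{thm:lower} are not of size polynomial in $m$. The instance is common knowledge and the sites are honest. Proposals reveal information about contexts, so no privacy guarantee is implied. The lower bounds that hold for every instance let sites hold arbitrary context sets, and restricted inputs can be cheaper. We do not know whether the factor $\log^2k$ in Theorem~\ref{thm:protocol} is needed, and we have not determined the exact joint dependence on $k$, $r$, and $m$.

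\section{Conclusion}

On every instance of rank at least two, the obstruction rank determines the two-site cost of agreeing on an explanation up to a factor $O(m^2)$. That factor cannot be reduced in general, already at rank three. Bounded rank forces a short M\"obius expansion, and a short expansion lets many sites agree by exchanging locally valid explanations. It remains to find Horn fragments in which such proposals can also be computed efficiently.

\end{document}
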